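\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\forb}{forb}
\DeclareMathOperator{\var}{var}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\perp\!\!\!\perp}

\begin{document}

\title{A short proof of the optimality theorem for\\ minimum cost adjustment sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider covariate adjustment for individualized treatment rules in a
non-parametric causal graphical model in which some variables are hidden and
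the others have positive costs. Smucler and Rotnitzky proved that a maximum
flow computation finds an adjustment set of minimum cost whose asymptotic
variance is smallest among all adjustment sets of that cost. We give a short
proof of their theorem. Its combinatorial part is the equality case of one
inequality between cuts and flows. Its statistical part splits the influence
function of a competing set into two uncorrelated terms and applies Jensen's
inequality to each. From the theory of graphical models we assume only the
global Markov property and the criterion for validity of an adjustment set.
No earlier result on costs, minimum cuts or efficiency is assumed.
\end{abstract}

\section{Introduction}

This note concerns the choice of covariates to control for confounding when
each covariate has a price. A causal graph usually admits many valid
adjustment sets, and complete criteria for recognizing them were given by
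\citet{shpitser}, \citet{perkovic} and \citet{zander}. Valid sets need not be
equally efficient. \citet{henckel} compared them in linear models,
\citet{rs} in non-parametric models, and \citet{ssr} in non-parametric models
with hidden variables and individualized treatment rules. The non-parametric
comparisons pass from one set to another through their union, with one lemma
for adding covariates and a second for deleting them. The recent work of
\citet{kim} on globally optimal sets, and of \citet{okubo} on other estimands,
builds on the same two steps.

\citet{sr} proved that among the adjustment sets of minimum cost there is a
most efficient one, and that it can be read off any maximum flow in a certain
network. Their proof constructs maps in both directions between vertex
separators and cuts. It determines by a case analysis the edges that leave the
cut assigned to a minimal separator, shows that both maps preserve optimality
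and that one undoes the other, proves a monotonicity property, and identifies
the smallest minimum cut through the max-flow min-cut theorem. The link with
validity and variance is supplied by three propositions of \citet{ssr}.

We prove the same theorem, for the same set and in the same generality, with
two simplifications. First, we attach to \emph{every} separator a cut whose
outgoing edges are evident from its definition. Comparing this cut with the
flow shows that the candidate has minimum cost, and the case of equality gives
both of the separation statements that we need. Minimal separators and the
correspondence with minimum cuts do not enter. Second, we compare two variances
directly, without computing either and without the lemmas on adding and deleting
covariates. This is brief enough that we can also prove the link with validity
and variance that \citet{sr} import.

Several ingredients are known. Vertex splitting and identity \eqref{eq:slack}
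below go back to \citet{ff}, and \citet{pq} used its equality case to describe
all minimum cuts. The graph $\HH^1$, the order on its separators and the
statements of Lemmas \ref{lem:valid}--\ref{lem:var} are in substance due to
\citet{ssr}, who also study a separator through the component containing the
outcome. The identity for inverse probability weights in the proof of Lemma
\ref{lem:var} is used, for static rules, by \citet{rs}. Our contribution is the
shorter argument.

Sections \ref{sec:back} and \ref{sec:model} fix the notation and the model.
Section \ref{sec:adj} relates adjustment sets to separators, Section
\ref{sec:est} compares variances, and Section \ref{sec:flow} states the theorem
and gives an example. The proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Undirected graphs}

All graphs are finite, and $\subset$ allows equality. We write $\HH-Z$ for the
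graph $\HH$ with the vertices in $Z$ deleted. For disjoint vertex sets,
$X_1\perp_{\HH}X_2\mid Z$ means that no path of $\HH-Z$ joins $X_1$ to $X_2$.

\subsection{Directed graphs}

Let $\G$ be a directed acyclic graph on $V$. We write $\pa$, $\an$ and $\de$ for
parents, ancestors and descendants in $\G$, with $X\subset\an(X)\cap\de(X)$, and
$\G_X$ for the subgraph induced by $X$. The moral graph $\G^m$ is obtained by
joining any two vertices with a common child and dropping directions.

Fix distinct vertices $A$ and $Y\in\de(A)$. Let $\cn$ consist of the vertices
other than $A$ on directed paths from $A$ to $Y$, and put
$\forb=\de(\cn)\cup\{A\}$. The proper back-door graph $\G^{pbd}$ is $\G$ without
the edges from $A$ to $\cn$.

\subsection{Flow networks}\label{sec:back_flow}

Consider a directed graph with a source $s$, a sink $t$ and capacities
$k(e)\in[0,\infty]$. A flow is a real function $f$ on the edges, with
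$0\le f\le k$, whose inflow and outflow agree at each vertex other than $s$ and
$t$. Its value $F$ is the net inflow at $t$. A cut is a vertex set $S$ with
$s\in S$ and $t\notin S$, and $k(S)$ is the total capacity of the edges leaving
it.

An \emph{augmenting step} goes forward along an edge with $f(e)<k(e)$ or backward
along an edge with $f(e)>0$. Call $S$ \emph{closed} if no augmenting step leaves
it. Adding the net inflows at the vertices outside a cut $S$ shows that $F$ is the
flow leaving $S$ minus the flow entering it. Thus
\begin{equation}\label{eq:slack}
k(S)-F=\sum_{e\text{ leaving }S}\{k(e)-f(e)\}+\sum_{e\text{ entering }S}f(e).
\end{equation}
All the terms are non-negative, so \emph{$k(S)\ge F$, with equality exactly when
$S$ is closed}.

\section{Causal graphical models}\label{sec:model}

The setting is that of \citet{sr}. The vertices of $\G$ are random variables, and
$\mathcal M(\G)$ is the set of laws $P$ with a density that factorizes according
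to $\G$. The treatment $A$ takes finitely many values and $Y$ is the outcome. A
treatment rule is a conditional law $\pi(a\mid L)$, where $L$ is a fixed set of
non-descendants of $A$. The observable variables form a set
$N\supset L\cup\{A,Y\}$. Each $W\in N$ has a cost $c(W)\in(0,\infty)$, and
$c(Z)=\sum_{W\in Z}c(W)$.

We use the global Markov property \citep{ldll}. If $X=\an(X)$ and $X_1,X_2,Z$ are
disjoint subsets of $X$, then
\begin{equation}\label{eq:markov}
X_1\perp_{(\G_X)^m}X_2\mid Z\quad\Longrightarrow\quad
X_1\ind X_2\mid Z\ \text{ under every }P\in\mathcal M(\G).
\end{equation}

\section{Adjustment sets and their graphical characterization}\label{sec:adj}

For $Z\supset L$ and a function $h$, define the g-functional
\[
\chi_{\pi,Z}(h)=E\Big[\sum_a\pi(a\mid L)\,E\{h(Y)\mid A=a,Z\}\Big].
\]
When $Z=\pa(A)\cup L$, this is the interventional mean of $h(Y)$ under $\pi$.

\begin{definition}
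A set $Z$ with $L\subset Z\subset N\setminus\{A,Y\}$ is an $L-N$ adjustment set if
$\chi_{\pi,Z}(h)=\chi_{\pi,\pa(A)\cup L}(h)$ for all rules $\pi$, all
$P\in\mathcal M(\G)$ and all indicators $h=I_{(-\infty,y]}$. It has minimum cost if
it minimizes $c$ among such sets.
\end{definition}

As in \citet{sr}, at least one $L-N$ adjustment set is assumed to exist. The
adjustment criterion states that $Z$ is an $L-N$ adjustment set if and only if
\begin{equation}\label{eq:crit}
L\subset Z\subset N\setminus\forb\quad\text{and}\quad A\perp_{\HH(Z)}Y\mid Z,
\qquad\text{where }\HH(Z)=\big(\G^{pbd}_{\an(\{A,Y\}\cup Z)}\big)^m .
\end{equation}
For static rules this is the criterion of \citet{shpitser} in the form given by
\citet[Section 5.1]{zander}, with d-separation expressed by moralization
\citep{ldll}. Note that a set containing $A$ has the same ancestors in $\G$ and in
$\G^{pbd}$. A set containing $L$ is valid for all rules exactly when it is valid
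for static ones \citep[Proposition 1(1) of the arXiv version]{ssr}. Statements
\eqref{eq:markov} and \eqref{eq:crit} are the only results that we quote.

\subsection{Adjustment sets as separators}

Put $B=\an(\{A,Y\}\cup L)$ and $K=(B\cap N)\setminus\forb$. Then $L\subset K$ and
$A,Y\notin K$. Let $\HH^0=\HH(L)$, a graph on $B$.

\begin{definition}[\citealp{ssr}]
The graph $\HH^1$ has vertex set $K\cup\{A,Y\}$. Two of its vertices are adjacent if
$\HH^0$ joins them by a path with no interior vertex in $K\cup\{A,Y\}$. In addition,
each vertex of $L$ is adjacent to $A$ and to $Y$. A separator is a set $Z\subset K$
with $A\perp_{\HH^1}Y\mid Z$.
\end{definition}

The additional edges force every separator to contain $L$, and they disappear when
$L$ is deleted. Every other edge expands into a path of $\HH^0$. Conversely, a path
of $\HH^0$ between vertices of $\HH^1$ contracts to its visits to $K\cup\{A,Y\}$.
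Hence, for $L\subset Z\subset K$ and vertex sets $X_1,X_2$ of $\HH^1-Z$,
\begin{equation}\label{eq:proj}
X_1\perp_{\HH^1}X_2\mid Z\quad\Longleftrightarrow\quad X_1\perp_{\HH^0}X_2\mid Z.
\end{equation}

\begin{lemma}\label{lem:valid}
Every separator is an $L-N$ adjustment set, and every $L-N$ adjustment set contains
a separator.
\end{lemma}

\section{Non-parametric estimation}\label{sec:est}

Fix $\pi$ and $P$. For an $L-N$ adjustment set $Z$, let $p(a\mid Z)=P(A=a\mid Z)$
and
\[
w_Z=\frac{\pi(A\mid L)}{p(A\mid Z)},\qquad b_Z=E(Y\mid A,Z),\qquad
m_Z=\sum_a\pi(a\mid L)\,E(Y\mid A=a,Z).
\]
As usual, these expressions presuppose that $Y$ is integrable and that, almost
surely, $p(a\mid Z)>0$ whenever $\pi(a\mid L)>0$. Up to an additive constant, the
influence function of the non-parametric estimators that adjust for $Z$ is
\[
\phi_Z=w_Z(Y-b_Z)+m_Z .
\]
The quantity to be minimized is $\sigma^2_{\pi,Z}(P)=\var(\phi_Z)$, taken to be
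infinite if $\phi_Z$ is not square integrable.

\subsection{Efficiency comparison of separators}

Write $O\preceq_L Z$ if $\sigma^2_{\pi,O}(P)\le\sigma^2_{\pi,Z}(P)$ for all rules
$\pi$ and all $P\in\mathcal M(\G)$. For separators $O$ and $Z$, write $O\unlhd Z$ if
\[
Y\perp_{\HH^1}Z\setminus O\mid O\qquad\text{and}\qquad
A\perp_{\HH^1}O\setminus Z\mid Z .
\]

\begin{lemma}\label{lem:ci}
If $O\unlhd Z$, then every $P\in\mathcal M(\G)$ satisfies
\[
\textup{(a)}\quad Y\ind Z\setminus O\mid A,O,\qquad\qquad
\textup{(b)}\quad A\ind O\setminus Z\mid Z .
\]
\end{lemma}

\begin{lemma}\label{lem:var}
If two $L-N$ adjustment sets $O$ and $Z$ satisfy \textup{(a)} and \textup{(b)} under
$P$, then $\sigma^2_{\pi,O}(P)\le\sigma^2_{\pi,Z}(P)$ for every rule $\pi$.
\end{lemma}

The reason is that each of the two summands of $\phi_O$ is a conditional expectation
of one of two uncorrelated parts of $\phi_Z$.

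\section{The optimal minimum cost set and network flows}\label{sec:flow}

\begin{definition}[\citealp{sr}]
The network $\mathcal D$ has an internal edge $W'\to W''$ for each vertex $W$ of
$\HH^1$, and external edges $U''\to W'$ and $W''\to U'$ for each edge $U-W$ of
$\HH^1$. The internal edge of $W\in K$ has capacity $c(W)$, and all other capacities
are infinite. The source is $Y''$ and the sink is $A'$. Given any flow $f^*$ of
maximum value, let $S_c$ be the set of vertices reached from $Y''$ by zero or more
augmenting steps, and let
\[
O_c=\{W: W'\in S_c,\ W''\notin S_c\}.
\]
\end{definition}

\begin{proposition}\label{prop:flow}
A maximum flow exists, and $O_c$ is a separator. Every separator $Z$ satisfies
$c(Z)\ge c(O_c)$, and if equality holds then $O_c\unlhd Z$.
\end{proposition}

Together with the three lemmas, this gives Theorem 1 of \citet{sr}.

\begin{theorem}\label{thm:main}
The set $O_c$ is an $L-N$ adjustment set of minimum cost, and $O_c\preceq_L Z$ for
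every $L-N$ adjustment set $Z$ of minimum cost.
\end{theorem}

\subsection{An example}

Let $\G$ consist of $A\to Y$ and $A\leftarrow W_1\to W_2\to W_3\to Y$, with
$L=\emptyset$, $N=V$ and costs $1,1,2$ for $W_1,W_2,W_3$. Then $\HH^1$ is the path
$Y-W_3-W_2-W_1-A$, and one unit sent along it is a maximum flow. Augmenting steps
cross the internal edge of $W_3$ and stop at that of $W_2$, so
$S_c=\{Y',Y'',W_3',W_3'',W_2'\}$ and $O_c=\{W_2\}$. The other separator of cost one
is $\{W_1\}$. The proof below assigns to it the closed cut
$S_c\cup\{W_2'',W_1'\}$, and concludes that $\{W_2\}\preceq_L\{W_1\}$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:valid}]
A separator $Z$ satisfies $L\subset Z\subset K\subset B$, so $\HH(Z)=\HH^0$, and
\eqref{eq:proj} gives \eqref{eq:crit}. Conversely, if $Z$ satisfies \eqref{eq:crit},
then $Z\cap B$ separates $A$ from $Y$ in the subgraph $\HH^0$ of $\HH(Z)$. Since
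$L\subset Z\cap B\subset K$, it is a separator by \eqref{eq:proj}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ci}]
By \eqref{eq:proj}, both separations in $O\unlhd Z$ hold in $\HH^0$. The edges
missing from $\G^{pbd}$ start at $A$, so $(\G_B)^m-\{A\}=\HH^0-\{A\}$. Thus
$O\cup\{A\}$ separates $Y$ from $Z\setminus O$ in $(\G_B)^m$, and \eqref{eq:markov}
gives (a).

The missing edges end in $\cn$. The set $X=\an(K\cup\{A\})\subset B$ avoids $\cn$,
because $K$ avoids $\de(\cn)$ and $\G$ is acyclic. So $(\G_X)^m$ is a subgraph of
$\HH^0$. In it $Z$ still separates $A$ from $O\setminus Z$, and \eqref{eq:markov}
gives (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
We may assume that $\phi_Z$ is square integrable. By (b),
$P(A=a\mid O,Z)=p(a\mid Z)$, so for any function $g$,
\begin{equation}\label{eq:weight}
E\{w_Z\,g(A,O,Z)\mid O,Z\}=\sum_a\pi(a\mid L)\,g(a,O,Z).
\end{equation}
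In particular, for bounded $g$ both $w_Z\,g(A,O)$ and $w_O\,g(A,O)$ have mean
$E\{\sum_a\pi(a\mid L)g(a,O)\}$. Therefore $E(w_Z\mid A,O)=w_O$.

Now write $\phi_Z=Q+R$, where
\[
Q=w_Z(Y-b_O),\qquad R=w_Z(b_O-b_Z)+m_Z .
\]
By (a), $E(Y\mid A,O,Z)=b_O$, so $R=E(\phi_Z\mid A,O,Z)$. Hence $Q$ and $R$ are
square integrable and uncorrelated. By (a) and by \eqref{eq:weight}, respectively,
\begin{align*}
E(Q\mid Y,A,O)&=E(w_Z\mid A,O)\,(Y-b_O)=w_O(Y-b_O),\\
E(R\mid O,Z)&=(m_O-m_Z)+m_Z=m_O .
\end{align*}
Conditional expectation does not increase variance, so
\[
\var(\phi_Z)=\var(Q)+\var(R)\ \ge\ \var\{w_O(Y-b_O)\}+\var(m_O)=\var(\phi_O).
\]
The last equality holds because $w_O(Y-b_O)$ has mean zero given $(A,O)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
For $Z\subset K$, let $C(Z)$ be the component of $Y$ in $\HH^1-Z$. If $Z$ is a
separator, then $A\notin C(Z)\cup Z$, so
\[
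T_Z=\{W':W\in C(Z)\cup Z\}\cup\{W'':W\in C(Z)\}
\]
is a cut. No external edge leaves it, since all neighbours of $C(Z)$ lie in
$C(Z)\cup Z$. The internal edges that leave it are those of $Z$. Thus $k(T_Z)=c(Z)$.
A separator exists by Lemma \ref{lem:valid}, so flow values are bounded by
\eqref{eq:slack}. Their supremum $F$ is attained, being the value of a feasible and
bounded linear program.

The set $S_c$ is the smallest set that contains $Y''$ and is closed for $f^*$. It
omits $A'$, for otherwise we could increase the flow along a path of augmenting
steps. No edge of infinite capacity leaves a closed set. So $O_c\subset K$, the edges
leaving $S_c$ are the internal edges of $O_c$, and \eqref{eq:slack} gives
$c(O_c)=k(S_c)=F$. A path from $Y$ in $\HH^1-O_c$ lifts to a directed path from $Y''$
that uses none of these edges. Hence
\begin{equation}\label{eq:lift}
W',W''\in S_c\qquad\text{for all }W\in C(O_c)\setminus\{Y\}.
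\end{equation}
As $A'\notin S_c$, it follows that $O_c$ is a separator.

For any separator $Z$, \eqref{eq:slack} now gives
\[
c(Z)=k(T_Z)\ge F=c(O_c).
\]
If equality holds, then $T_Z$ is closed, and so $S_c\subset T_Z$. This inclusion
yields both halves of $O_c\unlhd Z$.
\begin{itemize}
\item If $W\in Z\setminus O_c$, then $W''\notin T_Z$, so $W\notin C(O_c)$ by
\eqref{eq:lift}. That is, $O_c$ separates $W$ from $Y$.
\item If $W\in O_c\setminus Z$, then $W'\in S_c\subset T_Z$, so $W\in C(Z)$. Since
$A\notin C(Z)$, the set $Z$ separates $W$ from $A$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:flow} and Lemma \ref{lem:valid}, $O_c$ is an $L-N$
adjustment set, and any $L-N$ adjustment set $Z$ contains a separator $Z_0$, with
$c(Z)\ge c(Z_0)\ge c(O_c)$. So $O_c$ has minimum cost. If $Z$ also has minimum cost,
both inequalities are equalities. Then $Z=Z_0$ because costs are positive, and
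$O_c\unlhd Z$ by Proposition \ref{prop:flow}. Lemmas \ref{lem:ci} and \ref{lem:var}
give $O_c\preceq_L Z$.
\end{proof}

\end{document}
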